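# Accuracy at the origin versus efficiency en route: the exact trade-off for time-adaptive multicriterion routing

Claude

*Autonomous unpublished manuscript*

**Abstract:** An efficient time-adaptive strategy in a stochastic time-dependent network may contain dominated substrategies. We ask how badly dominated they must be if a small loss is accepted at the origin. For discrete networks with $r$ nonnegative expected-value criteria we find the exact worst-case answer, which does not depend on the size of the network. With two criteria and $0<\varepsilon\le1$, every time-adaptive strategy is approximated within $1+\varepsilon$ by one in which no substrategy is dominated by a factor larger than $1/\varepsilon$. With $r$ criteria the factor is $(1+\varepsilon)^{r-2}/\varepsilon^{r-1}$. These factors cannot be lowered, and a polynomial repair algorithm attains them from any given strategy. One bit of history reduces the factor to at most $(r-1)/\varepsilon$.

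**Keywords:** Multiple objective programming, stochastic time-dependent networks, time-adaptive strategies, strong efficiency, approximation.

## 1 Introduction

In a *stochastic time-dependent* (*STD*) network, the travel time of an arc is random and its distribution depends on the departure time. A *time-adaptive strategy* (TAS) selects the next arc from the current node and time [3, 11]. A *history-adaptive strategy* (HAS) may also use earlier arrival times [9].

Pretolani, Nielsen, Andersen and Ehrgott [12] compare the two models under several criteria. They call a TAS *strongly efficient* if all its substrategies are efficient. They prove that extreme TAS have this property, but that some efficient labels belong to no strongly efficient TAS. This has two consequences. Label correcting methods miss such labels. Moreover, a traveller may reach a node where another strategy is better in every criterion than the one recommended.

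In this paper we ask how serious the defect is. *If every criterion may grow by a factor $1+\varepsilon$ at the origin, can we keep all substrategies nearly efficient?* A TAS cannot be corrected one substrategy at a time, since a change made for one traveller affects everyone who passes through the same node at the same time. One might therefore expect the loss to grow with the network. We show that it does not. For nonnegative criteria and $0<\varepsilon\le r-1$, the smallest domination factor that can always be guaranteed is

$$
\gamma_r(\varepsilon)=\frac{\lceil\varepsilon\rceil}{1+\varepsilon}\Bigl(1+\frac1\varepsilon\Bigr)^{r-\lceil\varepsilon\rceil}. \tag{1}
$$

In particular, $\gamma_2(\varepsilon)=1/\varepsilon$. We obtain (1) from an exact formula in which each criterion has its own tolerance.

To our knowledge, earlier work on this failure of Bellman's principle is qualitative. Besides [12], Haviv [4] exhibits the failure for constrained Markov decision processes, Mifrani [8] gives a counterexample to the vector Bellman equations, and Osogami and Morimura [10] give conditions for time consistency. The closest quantitative result is that weighted sums approximate any $r$-criterion minimization problem within a factor $r$; see Glaßer et al. [2] and Bazgan et al. [1]. This yields the upper bound at the endpoint $\varepsilon=r-1$ of (1), but not for smaller $\varepsilon$. The approximation scheme of McMahan [7] handles history-dependent strategies and controls their value at the origin.

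Our algorithm patches a given solution with a reference solution wherever a local test fails. This idea comes from shallow-light trees, in particular from Khuller, Raghavachari and Young [5], who obtain an exact trade-off for undirected graphs. Here the patches can transfer cost between criteria. To control the transfer we adjust the weights of the test during the run, and we bound them through the product of the unused budgets.

Section 2 introduces the model and a running example. The trade-off is established in Section 3. Section 4 treats running time, label correcting methods and the use of history, and Section 5 summarizes the results. Appendix A proves the product inequality, and Appendix B describes the worst-case networks.

## 2 Networks, labels, and dominated substrategies

We use the discrete model of [12]. A traveller leaves the origin $o$ of a directed graph at time zero, heads for the destination $d$, and cannot wait. Times are integers in $[0,I]$, and an arc may be available only at some departure times. Travel times are positive integers. Given the arc and the departure time, they are independent of the past. There are $r\ge2$ criteria: travel time and $r-1$ nonnegative costs, which depend on the arc and the departure time.

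The *time-expanded hypergraph* [11] has a node $i_t$ for each network node $i$ and relevant time $t$. Its source is $s=o_0$, and $D$ is the set of destination nodes $d_t$. Each available arc and departure time gives a hyperarc $e$. We denote by $c(e)\in\mathbb R^r_+$ its expected travel time and costs, and by $p_e(z)$ the probability that it leads to node $z$. Dead ends are removed beforehand, so each node outside $D$ has an outgoing hyperarc. Since time increases along hyperarcs, we can argue by backward induction on time.

A TAS $S$ selects a hyperarc $S(v)$ leaving each node $v\notin D$. Its *labels* are $\lambda_S(v)=0$ for $v\in D$, and otherwise

$$
\lambda_S(v)=c(S(v))+\sum_z p_{S(v)}(z)\,\lambda_S(z).
$$

Thus $\lambda_S(v)$ is the expected value of the *substrategy* starting at $v$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. A TAS $S'$ *approximates $S$ within $1+\varepsilon$* if $\lambda_{S'}(s)\le(1+\varepsilon)\lambda_S(s)$.

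Let $\gamma\ge1$. A label $y$ at node $v$ is *$\gamma$-dominated* if some TAS $S'$ satisfies

$$
\gamma\,\lambda_{S'}(v)\le y\qquad\text{and}\qquad \gamma\,\lambda_{S'}(v)\ne y .
$$

A TAS $S$ is *efficient* if $\lambda_S(s)$ is not $1$-dominated. It is *$\gamma$-strongly efficient* if $\lambda_S(v)$ is not $\gamma$-dominated at any node $v$ that $S$ reaches with positive probability. For $\gamma=1$ this is strong efficiency as defined in [12].

**Example 1** Take $r=2$ and the nodes $o,a,a',d$. Arc $(o,a)$ has cost zero, and takes time 2 with probability $1/5$ and time 4 with probability $4/5$. At times 2 and 4 the traveller may take the loop $a\to a'\to a$, which is free and lasts two time units. Alternatively the traveller exits along $(a,d)$. Its time/cost vector is $[20,400]$ at time 2, $[100,0]$ at time 4, and $[1,100]$ at time 6.

There are four TAS. In Table 1 the superscripts give the choices at times 2 and 4, with $x$ for exit and $\ell$ for loop.

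| Strategy | label at $a_2$ | label at $a_4$ | label at $s$ |
|---|---|---|---|
| $S^{xx}$ | $[20,400]$ | $[100,0]$ | $[87.6,\,80]$ |
| $S^{\ell x}$ | $[102,0]$ | $[100,0]$ | $[104,\,0]$ |
| $S^{\ell\ell}$ | $[5,100]$ | $[3,100]$ | $[7,\,100]$ |
| $S^{x\ell}$ | $[20,400]$ | $[3,100]$ | $[10,\,160]$ |

Table 1: Time/cost labels of the four strategies.

Strategy $S^{xx}$ is efficient, yet its label at $a_2$ is four times that of $S^{\ell\ell}$. It is $\gamma$-strongly efficient only for $\gamma\ge4$. Changing the decision at $a_2$ alone increases the expected travel time by more than 18%. Adopting the whole dominating substrategy also redirects the travellers who first arrive at time 4, and increases the expected cost by 25%. □

## 3 The trade-off between accuracy and strong efficiency

We first consider a more general problem. We are given a *budget* $b\in\mathbb R^r$ with positive components, and a TAS $S$ that uses at most a fraction $u_k<1$ of budget $k$:

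$$
\lambda^k_S(s)\le u_kb_k\qquad(1\le k\le r). \tag{2}
$$

We look for a $\gamma$-strongly efficient TAS within the budget. For $u\in[0,1)^r$ and $Q\subseteq\{1,\dots,r\}$ define

$$
\Gamma_Q(u)=\frac{\sum_{k\in Q}u_k}{\prod_{k\notin Q}(1-u_k)},\qquad
\Gamma(u)=\max\Bigl\{1,\ \max_Q\Gamma_Q(u)\Bigr\}.
$$

Note that $\Gamma$ is nondecreasing in each $u_k$. We shall prove that $\Gamma(u)$ is the best factor that can be guaranteed.

For the upper bound we rescale the vectors $c(e)$ so that $b=\mathbf 1$, which does not affect domination. Write $|y|=\sum_k y_k$. Let $\varphi(v)=0$ on $D$, and otherwise

$$
\varphi(v)=\min_{e\text{ leaving }v}\Bigl\{|c(e)|+\sum_zp_e(z)\varphi(z)\Bigr\}.
$$

Let $S^*$ be a TAS that selects a minimizing hyperarc at each node. This is the usual solution of a weighted sum scalarization. By backward induction, $|\lambda_{S^*}(v)|=\varphi(v)$, and $|y|\ge\varphi(v)$ for the label $y$ of any TAS or HAS starting at $v$. Hence a label $y$ at $v$ satisfying

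$$
|y|\le\gamma\,\varphi(v) \tag{3}
$$

is not $\gamma$-dominated, even by the label of a HAS.

For a node set $R\supseteq D$, let $S_R$ be the TAS that agrees with $S^*$ on $R$ and with $S$ elsewhere. Consider a traveller who starts at $v$ and follows $S$ until first meeting $R$. Let $g_R(v)\in\mathbb R^r_+$ be the expected value accumulated on the way, and $m_R(v)$ the expected value of $\varphi$ at the meeting node. Thus $g_R(v)=0$ and $m_R(v)=\varphi(v)$ for $v\in R$. For $v\notin R$,

$$
g_R(v)=c(S(v))+\sum_zp_{S(v)}(z)\,g_R(z),\qquad m_R(v)=\sum_zp_{S(v)}(z)\,m_R(z). \tag{4}
$$

Clearly $g_R\le\lambda_S$, while $g_D=\lambda_S$ and $m_D=0$.

A traveller following $S_R$ may leave $R$ again and return to expensive parts of $S$. The first lemma gives a condition under which this is harmless.

**Lemma 1** *Let $w\in(0,1]^r$, and suppose that $w^Tg_R(v)+m_R(v)\le\varphi(v)$ for every node $v$. Then $w^T\lambda_{S_R}(v)\le\varphi(v)$ for every $v$, and*

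$$
\lambda^k_{S_R}(s)\le g^k_R(s)+m_R(s)/w_k\qquad(1\le k\le r).
$$

**Proof** Put $h(v)=\lambda_{S_R}(v)-g_R(v)$. We show by backward induction that

$$
h(v)\ge0\qquad\text{and}\qquad w^Th(v)\le m_R(v).
$$

At any node where this holds, the hypothesis gives $w^T\lambda_{S_R}(v)\le\varphi(v)$.

The statement is trivial on $D$. For $v\notin R$ we have $h(v)=\sum_zp_{S(v)}(z)h(z)$, and it follows from (4). For $v\in R\setminus D$, let $e=S^*(v)$. Then $h(v)=\lambda_{S_R}(v)\ge0$, and since $w\le\mathbf 1$,

$$
w^Th(v)=w^Tc(e)+\sum_zp_e(z)\,w^T\lambda_{S_R}(z)\le|c(e)|+\sum_zp_e(z)\varphi(z)=\varphi(v)=m_R(v).
$$

This completes the induction. Finally, $w_kh^k(s)\le w^Th(s)\le m_R(s)$. ■

To apply Lemma 1 we need $w_k\ge1/\gamma$, in order to obtain (3). We also need $m_R(s)/w_k\le1-g_R^k(s)$, in order to respect the budget. The following algorithm always uses the smallest weights that meet both requirements.

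**Algorithm Repair**

1. Compute $\varphi$ and $S^*$, and set $R=D$.
2. Compute $g_R$ and $m_R$. Set
$$
G=\mathbf 1-g_R(s),\qquad \mu=m_R(s),\qquad w_k=\max\{1/\gamma,\ \mu/G_k\}\quad(1\le k\le r).
$$
3. If some node $v$ has $w^Tg_R(v)+m_R(v)>\varphi(v)$, add one such node to $R$ and go to Step 2. Otherwise return $S_R$.

The weights are well defined, because $G_k\ge1-u_k>0$. Nodes of $R$ never satisfy the condition in Step 3, so the algorithm terminates. What remains is to show that the final weights do not exceed 1. Two lemmas accomplish this.

**Lemma 2** *If an iteration changes $(G,\mu)$ into $(G',\mu')$, then $G\le G'\le\mathbf 1$ and $\mu'\le\mu+w^T(G'-G)$, where $w$ is the weight vector used in that iteration.*

**Proof** Let $v$ be the added node, and let $\pi$ be the probability that a traveller following $S$ from $s$ reaches $v$ before meeting $R$. Adding $v$ changes the stopping point only on this event. Conditioning on it gives

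$$
G'-G=\pi\,g_R(v),\qquad \mu'-\mu=\pi\bigl(\varphi(v)-m_R(v)\bigr).
$$

Step 3 selected $v$ because $\varphi(v)-m_R(v)<w^Tg_R(v)$, and the bound on $\mu'$ follows. The inequalities $G\le G'\le\mathbf 1$ follow from nonnegativity of the criteria. ■

**Lemma 3** *Let $u\in[0,1)^r$ and $\gamma\ge\Gamma(u)$. Suppose that $\mathbf 1-u=G^0\le G^1\le\dots\le G^n\le\mathbf 1$, that $\mu_0=0$, and that*

$$
\mu_{j+1}\le\mu_j+\sum_k\max\Bigl\{\frac1\gamma,\frac{\mu_j}{G^j_k}\Bigr\}\bigl(G^{j+1}_k-G^j_k\bigr)\qquad(0\le j<n). \tag{5}
$$

*Then $\mu_n\le\prod_kG^n_k$.*

Lemma 3 is proved in Appendix A. We can now state the upper bound.

**Theorem 1** *Let the TAS $S$ satisfy (2), where $u\in[0,1)^r$, and let $\gamma\ge\Gamma(u)$. Algorithm Repair returns a $\gamma$-strongly efficient TAS $S'$ with $\lambda_{S'}(s)\le b$. Moreover, (3) holds for the label of $S'$ at every node, whether or not $S'$ reaches it.*

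**Proof** We have $b=\mathbf 1$, and since $\Gamma$ is monotone we may assume $u=\lambda_S(s)$. The algorithm then starts from $G=\mathbf 1-u$ and $\mu=0$. By Lemma 2, its successive values satisfy the hypotheses of Lemma 3. At termination we therefore have $\mu\le\prod_jG_j\le G_k$ for every $k$. Since $\gamma\ge1$, this gives $w\le\mathbf 1$, so Lemma 1 applies to the final set $R$.

From $w_k\ge1/\gamma$ we obtain

$$
|\lambda_{S'}(v)|\le\gamma\,w^T\lambda_{S'}(v)\le\gamma\,\varphi(v)
$$

at every node, which is (3). From $w_k\ge\mu/G_k$ we obtain

$$
\lambda^k_{S'}(s)\le g^k_R(s)+\mu/w_k\le g^k_R(s)+G_k=1 .\qquad ■
$$

**Example 1 (continued)** Let $S=S^{xx}$ and $b=[120,120]$. Then $u=[0.73,\,2/3]$ and $\Gamma(u)\approx2.47$, so we may take $\gamma=5/2$. With the initial weights $[0.4,0.4]$ only $a_2$ satisfies the condition in Step 3: before rescaling, $0.4\cdot420>102$. Once $a_2$ is added, the weights become approximately $[0.56,0.4]$, and the algorithm stops. It returns $S^{\ell x}$. □

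Algorithm Repair considers only mixtures of two fixed strategies, and (3) is stronger than the property we asked for. Even so, no method has a better worst-case guarantee.

**Theorem 2** *Let $u\in(0,1)^r$ and $1\le\gamma<\Gamma(u)$. There exist an STD network with four nodes and one stochastic arc, a budget $b$, and an efficient TAS satisfying (2), such that no $\gamma$-strongly efficient TAS $S'$ has $\lambda_{S'}(s)\le b$.*

The network is constructed in Appendix B. The two theorems answer the question of the introduction. We extend (1) by setting $\gamma_r(\varepsilon)=1$ for $\varepsilon>r-1$.

**Corollary 1** *Let $r\ge2$, $\varepsilon>0$ and $\gamma\ge1$. If $\gamma\ge\gamma_r(\varepsilon)$, every TAS of an $r$-criterion STD network is approximated within $1+\varepsilon$ by a $\gamma$-strongly efficient TAS. If $\gamma<\gamma_r(\varepsilon)$, this fails for some efficient TAS of some network.*

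**Proof** Take $u=\mathbf 1/(1+\varepsilon)$. For $|Q|=q\ge1$,

$$
\Gamma_Q(u)=\beta_q:=\frac q{1+\varepsilon}\Bigl(1+\frac1\varepsilon\Bigr)^{r-q}.
$$

We have $\beta_{q+1}>\beta_q$ exactly when $q<\varepsilon$, so the maximum is attained at $q=\min\{r,\lceil\varepsilon\rceil\}$. Also, $\beta_r\ge1$ exactly when $\varepsilon\le r-1$. Hence $\Gamma(u)=\gamma_r(\varepsilon)$.

For the first claim, let $y$ be the label at $s$ of the given TAS. If $y_k>0$, set $b_k=(1+\varepsilon)y_k$. If $y_k=0$, choose $b_k>0$ below every positive value that the finitely many TAS attain at $s$ in criterion $k$. Now apply Theorem 1.

The second claim follows from Theorem 2, since any TAS within $1+\varepsilon$ of the efficient one has label at most $b$. ■

The two ends of the trade-off make Theorem 1 and Corollary 1 of [12] quantitative.

**Corollary 2** *Fix $r\ge2$.*

*(a) Strongly efficient TAS approximate every efficient TAS within a factor $r$, and no smaller factor is valid for all networks.*

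*(b) Let $\gamma\ge1$ and $\alpha>1$, and fix a criterion $k$. Some network has an efficient TAS such that no $\gamma$-strongly efficient TAS is at least as good in criterion $k$ and within a factor $\alpha$ in all the others.*

**Proof** For (a), note that $\gamma_r(r-1)=1$, while $\gamma_r(\varepsilon)\ge r/(1+\varepsilon)>1$ for $\varepsilon<r-1$. For (b), set $u_j=1/\alpha$ for $j\ne k$. As $u_k$ tends to 1, $\Gamma(u)$ tends to infinity, so Theorem 2 applies for some $u_k<1$. A TAS with the stated properties would lie within the budget. ■

Weighted sums already achieve the factor $r$ [1, 2]. In the worst case, therefore, the full set of strongly efficient TAS approximates the efficient set no better than the supported TAS do.

## 4 Algorithmic consequences

Let $N$ be the number of hypergraph nodes, and let $L$ be the number of pairs $(e,z)$ with $p_e(z)>0$. Step 1 of Algorithm Repair is one backward pass over the hypergraph, and so is each of at most $N+1$ executions of Steps 2 and 3. The algorithm thus uses $O(rNL)$ arithmetic operations. All quantities are recomputed from the input and the set $R$, so for rational data their bit size is polynomial.

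Corollary 1 also shows how label correcting methods can be adapted to time-adaptive route choice. Consider a method that assembles substrategies backwards from the destination, combining those that agree at shared nodes. Suppose that it discards a substrategy only when its label is $\gamma$-dominated. Then every $\gamma$-strongly efficient TAS survives. With $\gamma=\gamma_r(\varepsilon)$, the method retains a $(1+\varepsilon)$-approximation of every efficient TAS. Conversely, a method whose output is $\gamma$-strongly efficient for a smaller $\gamma$ cannot have this guarantee. For example, with two criteria, pruning only at factor 10 ensures an accuracy of 10% in every network. We make no claim about the number of surviving substrategies.

For small $\varepsilon$, the factor (1) grows exponentially with $r$. This growth is caused by the absence of memory: a traveller who has been diverted to $S^*$ may later rejoin $S$. One bit of history prevents this. A *one-switch HAS* follows $S$ until it first meets a given node set $R$, and follows $S^*$ from then on. The proof below adapts the charging argument of [5].

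**Theorem 3** *Let the TAS $S$ satisfy (2), where $u\in[0,1)^r$, and let*

$$
\gamma\ge\max\Bigl\{1,\ \max_k\frac{\sum_{j\ne k}u_j}{1-u_k}\Bigr\}.
$$

*Some one-switch HAS has label at most $b$, and its continuation after every history satisfies (3). For $u=\mathbf 1/(1+\varepsilon)$ with $0<\varepsilon\le r-1$, the factor $\gamma=(r-1)/\varepsilon$ suffices.*

**Proof** Again let $b=\mathbf 1$. Start from $R=D$ and process the other nodes by decreasing time. At node $v$, let $\tilde g$ and $\tilde m$ be the right-hand sides of (4). Add $v$ to $R$ if $|\tilde g|+\tilde m>\gamma\varphi(v)$. Later additions do not change the values at $v$.

Before the switch, a continuation from $v\notin R$ has a label $y$ with $|y|=|g_R(v)|+m_R(v)\le\gamma\varphi(v)$. At or after the switch, a continuation from $v$ has $|y|=\varphi(v)$. Thus (3) always holds.

Next we show by backward induction that

$$
|g_R(v)|+\gamma\,m_R(v)\le|\lambda_S(v)| .
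$$

This is trivial on $D$. At any other node, (4) and the induction hypothesis give $|\tilde g|+\gamma\tilde m\le|\lambda_S(v)|$, which settles the case $v\notin R$. If $v\in R$, the left-hand side equals $\gamma\varphi(v)$, and $\gamma\varphi(v)<|\tilde g|+\tilde m\le|\lambda_S(v)|$.

At the source we obtain, for each $k$,

$$
\gamma\,m_R(s)\le\bigl(u_k-g^k_R(s)\bigr)+\sum_{j\ne k}u_j .
$$

The first term on the right is nonnegative. Dividing by $\gamma$ therefore gives $m_R(s)\le(u_k-g_R^k(s))+(1-u_k)$. Component $k$ of the label is at most $g^k_R(s)+m_R(s)\le1$. ■

## 5 Final remarks

We have measured the conflict between efficiency at the origin and efficiency en route, for nonnegative expected-value criteria. The main findings are the following.

- The best domination factor that can be guaranteed within a budget is exactly $\Gamma(u)$, whatever the size of the network or the horizon.
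- For a common tolerance $0<\varepsilon\le1$, this factor is $(1+\varepsilon)^{r-2}/\varepsilon^{r-1}$, which is $1/\varepsilon$ for two criteria.
- A polynomial algorithm attains the factor from any given TAS, and a four-node network shows that it is optimal.
- Requiring exact strong efficiency costs a factor $r$ in the worst case. Requiring exactness in even one criterion rules out any bounded domination factor.
- With one bit of history, the factor $(r-1)/\varepsilon$ suffices for $0<\varepsilon\le r-1$.

We do not know whether Theorem 3 is optimal among strategies with one bit of memory, or how the factor decreases as more memory is allowed. It would also be useful to test the pruning rule of Section 4 on realistic networks, for instance within the two-phase method of Nielsen, Andersen and Pretolani [6].

## Appendix A: the product inequality

We prove Lemma 3. Write $\Delta^j_k=G^{j+1}_k-G^j_k\ge0$. The right-hand side of (5) is nondecreasing in $\mu_j$, so it suffices to treat the case where (5) always holds with equality.

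Call criterion $k$ *active* at index $j$ if $\mu_j/G^j_k>1/\gamma$. In that case (5) gives

$$
\mu_{j+1}\ge\mu_j+\frac{\mu_j}{G^j_k}\Delta^j_k=\mu_j\frac{G^{j+1}_k}{G^j_k},
$$

so $k$ is still active at $j+1$. Let $t_k$ be the first index at which $k$ is active, with $t_k=\infty$ if there is none. Define

$$
A^j_k=G_k^{\min\{j,t_k\}},\qquad \sigma_j=\sum_k\bigl(A^j_k-G^0_k\bigr),\qquad P_j=\prod_k\frac{G^j_k}{A^j_k}\ge1 .
$$

Thus $\sigma_j$ adds up the growth of the criteria before activation, and $P_j$ multiplies their growth after activation.

We claim that $\gamma\mu_j\le\sigma_jP_j$. Both sides vanish for $j=0$. Let $K$ be the set of criteria active at $j$. Then

$$
\sigma_{j+1}-\sigma_j=\sum_{k\notin K}\Delta^j_k,\qquad
\frac{P_{j+1}}{P_j}=\prod_{k\in K}\Bigl(1+\frac{\Delta^j_k}{G^j_k}\Bigr)\ge1+\sum_{k\in K}\frac{\Delta^j_k}{G^j_k}.
$$

Using (5) and the induction hypothesis,

$$
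\begin{aligned}
\gamma\mu_{j+1}&=\gamma\mu_j\Bigl(1+\sum_{k\in K}\frac{\Delta^j_k}{G^j_k}\Bigr)+\sum_{k\notin K}\Delta^j_k\\
&\le\sigma_jP_{j+1}+(\sigma_{j+1}-\sigma_j)\ \le\ \sigma_{j+1}P_{j+1}.
\end{aligned}
$$

This proves the claim. For $j=n$, writing $A_k=A^n_k\in[1-u_k,1]$, it reads

$$
\frac{\gamma\,\mu_n}{\prod_kG^n_k}\le\frac{\sum_k\bigl(A_k-(1-u_k)\bigr)}{\prod_kA_k}.
$$

As a function of a single $A_k$, the right-hand side is affine in $1/A_k$, and hence monotone. Its maximum over the box $\prod_k[1-u_k,1]$ is therefore attained at a vertex. At the vertex with $A_k=1$ for $k\in Q$ and $A_k=1-u_k$ for $k\notin Q$, its value is $\Gamma_Q(u)\le\gamma$. Hence $\mu_n\le\prod_kG^n_k$. ■

## Appendix B: worst-case networks

We prove Theorem 2 by generalizing Example 1. Since $\Gamma(u)>\gamma\ge1$, some nonempty set $Q$ has $\Gamma_Q(u)>\gamma$. By continuity, there are a rational vector $x$ and a number $\rho\in(0,1)$ such that

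$$
0<x_k<\rho u_k\quad(1\le k\le r),\qquad \theta:=\Gamma_Q(x)>\gamma .
$$

Let $q=|Q|$ and $n=r+q$. We use *stages* $1,\dots,n$, and assign a criterion $\kappa(i)$ to stage $i$ as follows:

- $\kappa(1),\dots,\kappa(q)$ list the elements of $Q$;
- $\kappa(q+1),\dots,\kappa(r)$ list the remaining criteria;
- $\kappa(r+i)=\kappa(i)$ for $1\le i\le q$.

For $q\le i\le r$ put $F_i=\prod_{j=i+1}^r(1-x_{\kappa(j)})$, so that $F_r=1$. Table 2 assigns to each stage a probability $f_i$, a price $\eta_i$ and a base travel time $B_i$. Here $B=\lceil(2r+1)\theta\rceil$.

| stage | $f_i$ | $\eta_i$ | $B_i$ |
|---|---|---|---|
| $1\le i\le q$ | $x_{\kappa(i)}/\theta$ | $\theta$ | $B$ |
| $q<i\le r$ | $x_{\kappa(i)}F_i$ | $1/F_i$ | $1$ |
| $r<i\le n$ | $0$ | $1$ | $1$ |

Table 2: Data of the stages.

The definition of $\theta$ gives $f_1+\dots+f_q=F_q$, and for $q<i\le r$ we have $f_i=F_i-F_{i-1}$. Hence the $f_i$ sum to one, and

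$$
f_i\eta_i=x_{\kappa(i)}\quad(1\le i\le r),\qquad (f_1+\dots+f_i)\,\eta_i=1\quad(q<i\le n). \tag{6}
$$

Choose a positive integer $M$ such that every $M\eta_i$ is an integer and

$$
Mx_k+2r+B\le\rho Mu_k\qquad(1\le k\le r). \tag{7}
$$

Let $\delta_k$ denote the $k$th unit vector. The network has nodes $o,a,a',d$, and its arcs are the following.

- Arc $(o,a)$ is available at time 0. It has no cost, and takes time $2i$ with probability $f_i$.
- Arcs $(a,a')$ and $(a',a)$ are available at times $2i$ and $2i+1$, respectively, for $1\le i<n$. They have no cost and take one time unit each.
- Arc $(a,d)$ is available at time $2i$ for $1\le i\le n$. It is deterministic, with time/cost vector $B_i\delta_1+M\eta_i\delta_{\kappa(i)}$.

The horizon is large enough to contain all arrivals, and the budget is $b=\rho M\mathbf 1$. At node $a_{2i}$ a TAS either exits or loops to the next stage. At stage $n$ it must exit.

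Consider the TAS that exits at every stage. By (6), its label at $s$ is at most $Mx+(2r+B)\delta_1$. By (7) it satisfies (2). Some efficient TAS is at least as good in every criterion, and so also satisfies (2).

Now let $S'$ be any TAS with $\lambda_{S'}(s)\le b$, and let $i$ be the first stage at which it exits. Every traveller who first arrives at a stage $j\le i$ exits at stage $i$. If $i>q$, then (6) shows that criterion $\kappa(i)$ has expected value at least

$$
(f_1+\dots+f_i)\,M\eta_i=M>\rho M ,
$$

which exceeds the budget. Hence $i\le q$.

Node $a_{2i}$ is then reached with probability at least $f_i>0$, and

$$
\lambda_{S'}(a_{2i})=B\delta_1+M\theta\,\delta_{\kappa(i)} .
$$

From the same node, the TAS that loops until stage $r+i$ and exits there has the label

$$
y=(2r+1)\delta_1+M\delta_{\kappa(i)} .
$$

We have $\theta y\le\lambda_{S'}(a_{2i})$, with $y\ne0$ and $\theta>\gamma$. Thus $\lambda_{S'}(a_{2i})$ is $\gamma$-dominated, and $S'$ is not $\gamma$-strongly efficient. ■
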